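# A Coding Theorem for Memory-light Cost-sensitive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative weighting methods solve multi-class cost-sensitive problems while showing their component learner only a small part of the data. We determine how small that part can be. Suppose the learner minimizes empirical cost over a finite class $\mathcal H$, and we want cost at most $\rho$ times the best in the class, up to an arbitrarily small additive term. For every set of cost vectors there is a sharp threshold at $\ln|\mathcal H|/R^*$ examples per call. Here $R^*$ is the least Shannon capacity of a confusion matrix that beats every constant prediction by more than a factor $\rho$. Above the threshold, an explicit weighting rule succeeds on every distribution in a logarithmic number of rounds. Below it, every black-box method fails on some class, even with unlimited data and exponentially many calls. For arbitrary costs on $k$ labels, $R^*=\mathrm{kl}(\frac1{\rho k}\|\frac1k)$. We also prove that iteration is necessary.

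**Keywords**
cost-sensitive learning, boosting, importance sampling, channel capacity, memory light learning

## 1. INTRODUCTION

In applications such as fraud and intrusion detection, a few examples in a very large data set account for most of the cost. One would like to train on those examples and discard the rest. Abe, Zadrozny and Langford [1] pursued this goal for multi-class costs by reweighting the data repeatedly, subsampling it, and mixing the resulting classifiers into a stochastic ensemble. On the KDD-99 data their method, GBSE, used about 4,200 examples where MetaCost used about 395,000, and its cost was more than twenty times lower. Their theory does not address this saving. It also leaves open which weighting is best when there are more than two classes.

Earlier work on learning from small subsamples is of three kinds. The first kind draws from one fixed sampling distribution. It includes costing [18], local case-control sampling [9] and sensitivity sampling [15]. These methods have additive guarantees or depend on the structure of the hypothesis class. The second kind reweights noise-free data, as in boosting [10] and Clarkson's algorithm [6]. For two classes, even slight compression of the labels yields a weak hypothesis [13], and Bressan et al. [4, 5] study which cost-sensitive weak learners can be boosted. The third kind is agnostic boosting [3, 11, 8]. Feldman [8] turns a binary learner with excess error $\beta$ into one with error $\mathrm{OPT}/(1-2\beta)+\epsilon$. With uniform convergence, this gives ratio $1+\delta$ from $O(\delta^{-2}\ln|\mathcal H|)$ examples per call, and it is the closest result to ours.

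To our knowledge, no such guarantee was known for general multi-class costs, and the exact requirement under noise was unknown even for two classes.

In this paper we find the exact requirement for all costs. We view a hypothesis as a noisy channel from the cost vector of an example to a predicted label. The learner can distinguish a good hypothesis from $|\mathcal H|$ competitors only if the sample carries $\ln|\mathcal H|$ nats through this channel. Weighting the examples chooses the input distribution of the channel, so the relevant quantity is its capacity. Capacity does not depend on class frequencies, and hence rare classes do not increase the required data size.

Our results are: (1) an iterative weighting rule that attains the threshold for every set of costs; (2) a converse against all black-box methods; (3) a method that attains the threshold for arbitrary costs using only unweighted binary examples; and (4) a proof that logarithmically many rounds are necessary.

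## 2. PRELIMINARIES

We first describe the model and then state the main theorem.

### 2.1 Cost-sensitive learning from small samples

We use the formulation of [1]. The label set is $Y=\{1,\dots,k\}$ with $k\ge2$. Examples $(x,C)$ are drawn from a distribution $D$ on $X\times\mathcal C$, where $\mathcal C\subseteq[0,1]^k$ is a known set of cost vectors, each with $\min_yC_y=0$. For a cost matrix, $\mathcal C$ contains one vector per class. We exclude the trivial case in which one label has zero cost throughout $\mathcal C$. The distribution $D$ may be a population or the empirical distribution of a training set.

A stochastic hypothesis $f$ has cost
$$\mathrm{cost}(f)=\mathrm E_D\sum_y f(y|x)C_y .$$
Given a finite class $\mathcal H$ of functions $X\to Y$, let $\mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{cost}(h)$.

A *call of size $m$* gives the component learner $m$ pairs $(x_i,c_i)$ with $c_i\in\mathbb R^k$. The learner returns some $g\in\mathcal H$ minimizing $\sum_ic_i(g(x_i))$. By data space expansion [1], this is weighted classification on the same $m$ instances: $x_i$ is copied once for each label $y$, with weight $\max_{y'}c_i(y')-c_i(y)$.

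A *method* draws examples from $D$, makes calls adaptively, and outputs any stochastic hypothesis. It may evaluate returned hypotheses anywhere, but it has no other access to $\mathcal H$.

Our lower bounds allow a stronger learner. An *unrestricted call* names any set $S$ of at most $m$ instances and any function $J:Y^S\to\mathbb R$. It returns a minimizer of $J(g|_S)$ over $\mathcal H$, with ties broken by a fixed order. The lower bounds allow unlimited computation and any number $N$ of training examples, fixed before the domain is chosen.

### 2.2 Channels and the threshold

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}(u\|a)$ for its value on two Bernoulli distributions, and $z_+=\max(z,0)$.

A *channel* $W$ assigns a distribution $W_C$ on $Y$ to each $C$ in a finite subset of $\mathcal C$. For a cost matrix, it is simply a confusion matrix. Its Shannon capacity is the largest mutual information between input and output over all input distributions. We use the classical identity [7]
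$$\mathrm{Cap}(W)=\min_q\max_C\mathrm{KL}(W_C\|q),\tag{1}$$
where $q$ ranges over distributions on $Y$.

**DEFINITION 1.** *Let $\rho>1$. A channel $W$ is $\rho$-useful if some distribution $p$ on its inputs satisfies*
$$\min_y\sum_Cp(C)C_y>\rho\sum_Cp(C)\langle W_C,C\rangle .\tag{2}$$
*Let $R^*=R^*(\mathcal C,\rho)$ be the infimum of the capacities of $\rho$-useful channels.*

Useful channels exist. For each label, take an input on which that label has positive cost, let $p$ be uniform, and always output a zero-cost label. Thus $R^*\le\ln k$. Section 4 shows that $R^*>0$.

**THEOREM 1.** *Fix $\mathcal C$, $\rho>1$ and $R>0$.*

*(a) Suppose $R<R^*$ and $\epsilon\in(0,1)$. There is a method that, for every $D$ and every $\mathcal H$ with $\ln|\mathcal H|\le Rm$, makes $O(\ln(2/\epsilon))$ calls of size $m$ and has expected cost at most $\rho\,\mathrm{OPT}+\epsilon$. The implied constant depends only on $k$, $\rho$ and $R^*-R$.*

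*(b) Suppose $R>R^*$. There are $c,\epsilon_0>0$ such that the following holds for all large $m$. Every method making at most $e^{cm}$ unrestricted calls of size $m$ has expected cost at least $\rho\,\mathrm{OPT}+\epsilon_0$ for some $D$ and some ordered class $\mathcal H$ with $\ln|\mathcal H|\le Rm$.*

The necessary and sufficient size of a call is therefore $(1+o(1))\ln|\mathcal H|/R^*$, however small $\mathrm{OPT}$ and $\epsilon$ are. As the size crosses this value, the number of calls needed falls from exponential in $m$ to independent of $m$.

## 3. THE METHODOLOGY

We begin with the guarantee provided by one small call. We use it in a prototype for arbitrary costs and then in the main method, which adapts to $\mathcal C$. The lower bounds follow.

### 3.1 What a small sample guarantees

The following standard exponential moment bound (see, e.g., [19]) takes the place of a weak learning assumption.

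**LEMMA 1.** *Let $\ln|\mathcal H|\le Rm$, and let $Q$ be a distribution on pairs $(x,s)$ with $s\in\mathbb R^k$ bounded. Let $g\in\mathcal H$ maximize $\sum_is_i(g(x_i))$ on $m$ independent draws from $Q$. Then for every $h\in\mathcal H$,*
$$\mathrm E_g\mathrm E_Q\,e^{s(g(x))}-1\ \ge\ \mathrm E_Q\,s(h(x))-R.\tag{3}$$

**Proof**

For $f\in\mathcal H$ put $A_f=\sum_is_i(f(x_i))-m\ln\mathrm E_Qe^{s(f(x))}$, so that $\mathrm Ee^{A_f}=1$. By Jensen's inequality,
$$\mathrm EA_g\le\ln\sum_f\mathrm Ee^{A_f}\le Rm.$$
Since $g$ scores at least as well as $h$ on the sample,
$$\mathrm E_g\ln\mathrm E_Qe^{s(g(x))}\ge\mathrm E_Qs(h(x))-R.$$
Now use $z-1\ge\ln z$. **Q.E.D.**

### 3.2 Sampling the expanded data space

The prototype uses scores that take two values. For $a\in(0,\frac12]$ put $u=a/\rho$ and
$$b=\ln\frac{1-u}{1-a},\qquad\sigma=b+\ln\rho,\qquad\kappa=e^b-e^{b-\sigma},\qquad\beta=a-\frac{\sigma u}{\kappa}.$$
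Direct calculation gives
$$\kappa a=e^b-1,\qquad\mathrm{kl}(u\|a)=b-\sigma u,\qquad1-\frac\beta a=\frac{\sigma}{\kappa\rho}.$$
Hence $\kappa\beta\ge\mathrm{kl}(u\|a)>0$. Also $\kappa\le e^b\sigma\le2\sigma$, so $1-\beta/a\ge1/(2\rho)$.

Let $s$ equal $b-\sigma$ on an event and $b$ elsewhere. Suppose $\mathrm Ee^s-1\ge\mathrm E's-R$, where the event has probability $v$ under $\mathrm E$ and $v'$ under $\mathrm E'$. This says $\kappa(a-v)\ge b-\sigma v'-R$, or equivalently
$$v-\beta+\frac{\mathrm{kl}(u\|a)-R}{\kappa}\ \le\ \rho\Big(1-\frac\beta a\Big)v'.\tag{4}$$

Figure 1 boosts this inequality with capped weights, as is usual in agnostic boosting [11, 8]. Each call is ordinary binary error minimization for the classifiers $(x,y)\mapsto I(h(x)=y)$, on $m$ unweighted negative examples.

> 1. Take $a=1/k$, $\eta=(\mathrm{kl}(u\|a)-R)/(2\kappa)$ and $T=\lceil\eta^{-2}\ln(2\rho k/\epsilon)\rceil$. Set $\mu_0(x,y)=-T\eta$.
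> 2. **For** $t:=0$ to $T-1$ **do**
>    - (a) Set $w_t(x,y)=1/(1+e^{-\eta\mu_t(x,y)})$.
>    - (b) Draw $m$ pairs $(x,y)$ independently from the expansion of $D$, weighted by $C_yw_t(x,y)$.
>    - (c) Let $g_{t+1}\in\mathcal H$ minimize the number of drawn pairs with $g(x)=y$.
>    - (d) Set $\mu_{t+1}(x,y)=\mu_t(x,y)+I(g_{t+1}(x)=y)-\beta+\eta$.
> 3. Let $H(y|x)=\frac1T\sum_tI(g_t(x)=y)$. Return $f(y|x)\propto(H(y|x)-\beta)_+$.

**Figure 1: Method *SE (Sampled Expansion)***

**THEOREM 2.** *If $\ln|\mathcal H|/m\le R<\mathrm{kl}(\frac1{\rho k}\|\frac1k)$ and $\epsilon\in(0,1)$, then SE has expected cost at most $\rho\,\mathrm{OPT}+\epsilon$ for every $D$.*

**Proof**

We may assume that the costs are not almost surely all zero. Define
$$P_t=\frac1\eta\,\mathrm E_D\sum_yC_y\ln\big(1+e^{\eta\mu_t(x,y)}\big).$$
Since $0<\eta<\beta<1$, each increment $\Delta=\mu_{t+1}-\mu_t$ has $|\Delta|\le1$. The logarithm changes by $\ln(1+w_t(e^{\eta\Delta}-1))\le w_t(\eta\Delta+\eta^2)$. Therefore
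$$P_{t+1}-P_t\le\mathrm E_D\sum_yC_yw_t(x,y)\big[I(g_{t+1}(x)=y)-\beta+2\eta\big].$$
Condition on earlier rounds. Apply Lemma 1 with an optimal $h$ and the score $s(\cdot)=b-\sigma I(\cdot=y)$, and multiply (4) by the total weight. Since $w_t\le1$,
$$\mathrm E[P_{t+1}-P_t]\le\rho(1-k\beta)\,\mathrm{OPT}.$$
Initially $P_0\le ke^{-T\eta^2}/\eta\le\epsilon/(2\rho\eta)$. At the end, $\mu_T=T(H-\beta)$ and $\sum_y(H(y|x)-\beta)_+\ge1-k\beta\ge1/(2\rho)$. Thus
$$\mathrm E\,\mathrm{cost}(f)\le\frac{\mathrm EP_T}{T(1-k\beta)}\le\rho\,\mathrm{OPT}+\frac{\epsilon}{\eta T},$$
and $\eta T\ge1$. **Q.E.D.**

### 3.3 Iterative weighting by temperature

SE ignores the structure of $\mathcal C$. To exploit it, we measure an ensemble prediction $q$ by its *optimistic cost*
$$F_R(q,C)=\min_{M:\ \mathrm{KL}(M\|q)\le R}\langle M,C\rangle=\sup_{\lambda>0}\ \lambda\Big(-\ln\sum_yq_ye^{-C_y/\lambda}-R\Big).\tag{5}$$
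The equality is Lagrange duality, which applies because $M=q$ is strictly feasible for $R>0$. Up to sign, $F_R$ is the entropic value-at-risk [2]. The same duality selects a temperature $\lambda$ in relative entropy policy search [16]. We use this temperature as a *sampling weight*.

Given $\gamma\in(0,1]$ and $\epsilon\in(0,1)$, set
$$\zeta=\gamma/4,\qquad r=R+2\zeta,\qquad B=\lceil k/\zeta\rceil,\qquad G=2B\ln B,\qquad L=G^2/\zeta,$$
$$\nu=\Big\lceil\frac{L}{\zeta B}\ln\frac1{\zeta\epsilon}\Big\rceil,\qquad T=(B-1)\nu .$$
Note that $B\ge4k\ge8$ and $\nu\ge B/\zeta$.

Fix an example $(x,C)$. After $t\le T$ rounds, list the costs that $g_1,\dots,g_t$ incur on it, together with $\nu$ zeros. This list has length $n_t=\nu+t$. Put
$$Z_t(\lambda)=\frac1{n_t}\Big(\nu+\sum_{\tau\le t}e^{-C_{g_\tau(x)}/\lambda}\Big),\qquad b_t(\lambda)=-\ln Z_t(\lambda)\in[0,\ln B].$$
The *tilted* distribution gives an entry $c$ of the list probability proportional to $e^{-c/\lambda}$. Let $\bar c_t(\lambda)$ be the mean of $c/\lambda$ under it. Its relative entropy from the uniform distribution on the list is $K_t=b_t-\bar c_t$. Thus both $K_t$ and $\bar c_t$ lie in $[0,\ln B]$.

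The function $\lambda b_t(\lambda)$ is concave, being the negative perspective of a convex function, and its derivative is $K_t(\lambda)$. Consequently
$$\Phi_t(\lambda)=n_t\lambda\big(b_t(\lambda)-r\big)-L\lambda\big(\ln(\lambda/\epsilon)-1\big)$$
has a unique maximizer $\lambda_t=\lambda_t(x,C)$. It solves
$$K_t(\lambda)=r+\frac L{n_t}\ln\frac\lambda\epsilon .\tag{6}$$
This equation also bounds $\lambda_t$ away from $0$ and $\infty$, uniformly over examples. The rule is an instance of following the regularized leader [17], run separately on each example. Figure 2 gives the method.

> 1. **For** $t:=0$ to $T-1$ **do**
>    - (a) Define the weights $\lambda_t(x,C)$ by (6).
>    - (b) Draw $m$ examples independently from $D$ weighted by $\lambda_t$, for instance by rejection sampling.
>    - (c) Call the learner on the pairs $(x,\,C/\lambda_t(x,C))$ to obtain $g_{t+1}$.
> 2. Let $H(y|x)=\big(\nu+\sum_tI(g_t(x)=y)\big)/(k\nu+T)$.
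> 3. On input $x$, predict with a distribution $f(\cdot|x)$ such that
> $$\langle f(\cdot|x),C\rangle\le\rho\,F_{R+\gamma}(H(\cdot|x),C)\quad\text{for all }C\in\mathcal C.$$

**Figure 2: Method *IWT (Iterative Weighting by Temperature)***

Step 1 is plain importance sampling. Up to a constant factor, every call receives an unbiased estimate of the original objective, and only the sampling probabilities change. For finite $\mathcal C$, Step 3 is a linear program.

### 3.4 Theoretical performance guarantee

**THEOREM 3.** *Let $\ln|\mathcal H|/m\le R\le\ln k$. IWT makes*
$$T=O\Big(\frac{k^2}{\gamma^4}\ln^2\frac k\gamma\ \ln\frac4{\gamma\epsilon}\Big)$$
*calls, and for every $D$ its ensemble satisfies*
$$\mathrm E\,\mathrm E_D\,F_{R+\gamma}(H(\cdot|x),C)\le\mathrm{OPT}+\epsilon.\tag{7}$$
*If $R+\gamma<R^*$, then Step 3 is feasible and $\mathrm E\,\mathrm{cost}(f)\le\rho(\mathrm{OPT}+\epsilon)$.*

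Theorem 1(a) follows by taking $\gamma=\min(1,(R^*-R)/2)$ and replacing $\epsilon$ with $\epsilon/\rho$.

We first bound the growth of $\max\Phi_t$ on a single example by the quantity that Lemma 1 controls.

**LEMMA 2.** *For $t<T$, let $s(y)=b_t(\lambda_t)-C_y/\lambda_t$. Whatever $g_{t+1}$ is,*
$$\max\Phi_{t+1}-\max\Phi_t\le\lambda_t\big(b_t(\lambda_t)-R+1-e^{s(g_{t+1}(x))}\big).$$

**Proof of Lemma 2**

Write $n=n_t$ and $d=\Phi_{t+1}-\Phi_t$. For any $\lambda>0$ put
$$c=C_{g_{t+1}(x)}/\lambda,\qquad\xi=e^{-c}/Z_t(\lambda)-1.$$
Then $Z_{t+1}=Z_t\,(1+\xi/(n+1))$. Since $Z_t\ge\nu/n$, we have $-1\le\xi\le n/\nu-1$, and so $\xi^2/(n+1)\le B/\nu\le\zeta$. The inequalities $z-z^2\le\ln(1+z)\le z$ for $z\ge-\frac12$ give
$$-\xi\le(n+1)(b_{t+1}-b_t)\le-\xi+\zeta.\tag{8}$$
Since $d(\lambda)=\lambda[b_t-r+(n+1)(b_{t+1}-b_t)]$, it follows that
$$d(\lambda_t)\le\lambda_t\big(b_t(\lambda_t)-r+\zeta+1-e^{s(g_{t+1}(x))}\big).\tag{9}$$

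Next we show that $d$ is $G$-Lipschitz. Its derivative is
$$d'=K_t-r+(n+1)(b_{t+1}-b_t)-(n+1)(\bar c_{t+1}-\bar c_t).$$
Both $K_t$ and $r$ lie in $[0,\ln B]$. By (8), $(n+1)|b_{t+1}-b_t|\le B$. The new entry of the list has tilted probability $e^{-c}/((n+1)Z_{t+1})$, and $Z_{t+1}\ge1/B$. Hence
$$(n+1)|\bar c_{t+1}-\bar c_t|\le Be^{-c}|c-\bar c_t|\le B\ln B.$$
Altogether $|d'|\le\ln B+B+B\ln B\le G$.

Finally, the first term of $\Phi_t$ is concave and $\Phi_t'(\lambda_t)=0$, so
$$\Phi_t(\lambda)\le\Phi_t(\lambda_t)-L\big(\lambda\ln(\lambda/\lambda_t)-\lambda+\lambda_t\big).$$
For $v=\pm G$ we have $|v|\le L$, and
$$\sup_{\lambda>0}\Big[v(\lambda-\lambda_t)-L\Big(\lambda\ln\frac\lambda{\lambda_t}-\lambda+\lambda_t\Big)\Big]=L\lambda_t\Big(e^{v/L}-1-\frac vL\Big)\le\frac{G^2}L\lambda_t=\zeta\lambda_t .$$
Thus $\max\Phi_{t+1}\le\max\Phi_t+d(\lambda_t)+\zeta\lambda_t$. Combine this with (9) and $r=R+2\zeta$. **Q.E.D.**

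**Proof of Theorem 3**

Condition on the first $t$ rounds. Minimizing the rescaled costs is the same as maximizing the scores $s$ of Lemma 2. Apply Lemma 1 to the weighted distribution, with an optimal $h$, and multiply by $\mathrm E_D\lambda_t$. This gives
$$\mathrm E\,\mathrm E_D\,\lambda_t\big(e^{s(g_{t+1}(x))}-1\big)\ge\mathrm E_D\,\lambda_t\big(b_t(\lambda_t)-R\big)-\mathrm{OPT}.$$
By Lemma 2, each round therefore raises the expectation of $\mathrm E_D\max\Phi_t$ by at most $\mathrm{OPT}$. Since $b_0=0$, we have $\max\Phi_0\le L\epsilon$. Both $L$ and $T$ are at most $n_T=B\nu$, so
$$\mathrm E\,\mathrm E_D\max\Phi_T\le n_T(\mathrm{OPT}+\epsilon).\tag{10}$$

We now compare $\max\Phi_T$ with (5). Some label has zero cost, and $(k\nu+T)/n_T=1+(k-1)/B\le e^\zeta$. Hence
$$-\ln\sum_yH(y|x)e^{-C_y/\lambda}\le b_T(\lambda)+\zeta.$$
For $\lambda\le1/\zeta$, the choice of $\nu$ gives $L\ln(\lambda/\epsilon)\le\zeta n_T$. For such $\lambda$,
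$$\lambda\Big(-\ln\sum_yH(y|x)e^{-C_y/\lambda}-R-\gamma\Big)\le\lambda\big(b_T(\lambda)-r-\zeta\big)\le\frac{\Phi_T(\lambda)}{n_T}.$$
For $\lambda>1/\zeta$ the left side is at most $1-\lambda\gamma<0$, whereas $\max\Phi_T\ge0$ (let $\lambda\to0$). So $F_{R+\gamma}(H(\cdot|x),C)\le\max\Phi_T/n_T$, and (10) proves (7).

It remains to show that Step 3 is feasible. Fix $q=H(\cdot|x)$ and a finite set $\mathcal C_0\subseteq\mathcal C$. For $C\in\mathcal C_0$, let $W_C$ attain the minimum defining $F_{R+\gamma}(q,C)$. By (1), $\mathrm{Cap}(W)\le R+\gamma<R^*$, so $W$ is not $\rho$-useful. That is, for every distribution $p$ on $\mathcal C_0$,
$$\min_y\sum_Cp(C)\big[C_y-\rho F_{R+\gamma}(q,C)\big]\le0 .$$
By the minimax theorem, a single distribution on $Y$ satisfies the constraints of Step 3 for all $C\in\mathcal C_0$. Compactness of the simplex extends this to all of $\mathcal C$. The cost bound now follows from (7). **Q.E.D.**

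### 3.5 Optimality of the data size

We hide a useful hypothesis among decoys that are independent of the costs. The proof combines a leave-one-out count, as in [6], with a likelihood ratio truncation familiar from channel resolvability [12].

**Proof of Theorem 1(b)**

Choose $W$ and $p$ satisfying (2) with $R_0=\mathrm{Cap}(W)<R$. Let $V$ be the left side of (2), and let $\Delta>0$ be the difference between its two sides. Let $q$ attain the minimum in (1), and put $\bar W=\sum_Cp(C)W_C$.

Each $W_C$ has relative entropy at most $R_0$ from $q$. By convexity, so does $\bar W$. Let $A\ge1$ bound the absolute log likelihood ratios of these distributions against $q$, on their supports. Put $\theta=(R-R_0)/2$ and $n=\lfloor e^{Rm}\rfloor$.

*The instance.* Let $X$ have at least $4N/\Delta$ points. Independently for each $x$, draw $C(x)\sim p$ and then $h^*(x)\sim W_{C(x)}$. Let $D$ be uniform on the pairs $(x,C(x))$. The class consists of $h^*$ and $n-1$ decoys, all of whose values are independent draws from $q$. Ties are broken by independent uniform priorities in $[0,1]$.

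*The reference run.* Run the method with the same sample and coins, but answer its calls using the decoys alone. Let $\mathcal F$ comprise the sample, the coins, the decoys and their priorities. The reference run is determined by $\mathcal F$.

Suppose the method makes at most $T$ calls. Say that a further hypothesis *wins call $t$* if the learner would prefer it to the answer given at call $t$ of the reference run. Given $\mathcal F$, this depends only on its priority and its values at $m$ or fewer fixed points. The real run equals the reference run unless $h^*$ wins some call.

*An extra decoy rarely wins.* Let $g'$ be one more independent decoy. If $g'$ wins some call, then a run using all $n$ decoys returns it at the first such call. That run returns at most $T$ decoys. The $n$ decoys are exchangeable and independent of the sample and coins, so for each $t$,
$$\Pr(g'\text{ wins call }t)\le T/n.$$

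*The useful hypothesis rarely wins.* Given $\mathcal F$, the values $h^*(x)$ are independent. Their law is $W_{C(x)}$ at sampled points and $\bar W$ elsewhere. On the points of call $t$, the log likelihood ratio of this product law against that of $g'$ has mean at most $mR_0$. By Hoeffding's inequality, it exceeds $m(R_0+\theta)$ with probability at most $e^{-m\theta^2/(2A^2)}$. Therefore
$$\Pr(h^*\text{ wins call }t\mid\mathcal F)\le e^{m(R_0+\theta)}\Pr(g'\text{ wins call }t\mid\mathcal F)+e^{-m\theta^2/(2A^2)}.$$
Taking expectations and summing over $t$, the two runs differ with probability at most
$$2T^2e^{-m\theta}+Te^{-m\theta^2/(2A^2)}.$$
With $c=\min(\theta/4,\theta^2/(4A^2))$ and $T\le e^{cm}$, this is below $\Delta/4$ for large $m$.

*The cost.* The unsampled vectors $C(x)$ have law $p$ given $\mathcal F$. So the output of the reference run has expected cost at least $V(1-N/|X|)\ge V-\Delta/4$. The real output then has expected cost at least $V-\Delta/2$. On the other hand, $\rho\,\mathrm E\,\mathrm{cost}(h^*)=V-\Delta$. Hence some realization of the instance has expected cost at least $\rho\,\mathrm{OPT}+\Delta/2$. **Q.E.D.**

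### 3.6 The need for iteration

A method has $\ell$ *rounds* if its calls come in $\ell$ batches, each chosen before any answer in that batch is seen.

**THEOREM 4.** *Take two labels with zero-one costs. Let $d$ be sufficiently large and $m\ge d$. Every method making at most $e^{d/50}$ unrestricted calls of size $m$ in $\ell$ rounds has expected cost at least*
$$\frac14\Big(\frac d{8m}\Big)^\ell$$
*on some instance with $\ln|\mathcal H|\le d$ and $\mathrm{OPT}=0$.*

Thus a one-round method such as costing needs $m\ge d/(32\epsilon)$, whatever weights and voting rule it uses. At a fixed ratio $d/m$, the logarithmic number of rounds in Theorem 1(a) is optimal up to a constant factor. The nested construction is in the spirit of [10, 14].

**Proof**

Put $a=d/(8m)$. Let $X$ be large, with the uniform distribution. Independently give each point a fair label $h^*(x)$ and a nonnegative integer level, with $\Pr(\text{level}\ge i)=a^i$.

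For $1\le i\le\ell$, let $\mathcal G_i$ contain $\lfloor e^{d/2}\rfloor$ hypotheses. Each equals $h^*$ on levels below $i$ and consists of independent fair bits elsewhere. Order the class as $\mathcal G_1,\dots,\mathcal G_\ell,h^*$. We may assume $\ell\le e^{d/50}$, so the class has at most $e^d$ members.

In a reference run, answer round $i$ using only $\mathcal G_1,\dots,\mathcal G_i$. The calls of round $i$ depend on the levels only through $\min(\text{level},i-1)$. Hence, in any one such call, the number of points of level at least $i$ is dominated by a binomial variable of mean $d/8$. It exceeds $d/4$ with probability at most $e^{-d/24}$.

The random bits of $\mathcal G_i$ are independent of the call and of the levels. On at most $d/4$ such points, they miss some pattern with probability at most
$$2^{d/4}\exp\big(-\lfloor e^{d/2}\rfloor2^{-d/4}\big)\le e^{-d/24}.$$
If no pattern is missed, every later hypothesis coincides on the call with a member of $\mathcal G_i$ and loses the tie. By a union bound over calls, the real and reference runs agree with probability at least $0.9$.

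Given the reference run and the levels, the labels of unsampled points of level at least $\ell$ remain independent fair bits. For large $|X|$, the reference output therefore has cost at least $a^\ell/3$ with probability at least $0.9$. Both events hold with probability at least $0.8$, and $0.8/3>1/4$. **Q.E.D.**

## 4. EVALUATION OF THE THRESHOLD

We evaluate $R^*$ for the two problems considered in [1]. Let $e_y$ denote the $y$th unit vector.

**THEOREM 5.** *(a) If $\mathcal C$ contains all normalized cost vectors, then $R^*=\mathrm{kl}(\frac1{\rho k}\|\frac1k)$.*

*(b) For importance weighted classification, where $\mathcal C=\{c(\mathbf 1-e_y):0<c\le1,\ y\in Y\}$, we have $R^*=\mathrm{kl}(\frac1{2\rho}\|\frac12)$ for every $k$.*

Shrinking $\mathcal C$ can only increase $R^*$, so (a) gives a positive lower bound for every $\mathcal C$.

**Proof**

We first exhibit useful channels. For (a), let $p$ be uniform on $e_1,\dots,e_k$. On input $e_y$, output $y$ with probability $u'<1/(\rho k)$, and otherwise output a uniformly chosen different label. Every constant has cost $1/k$ and the channel has cost $u'$. Taking $q$ uniform in (1) bounds the capacity by $\mathrm{kl}(u'\|1/k)$. For (b), use two equally likely classes and a binary symmetric channel with error $u'<1/(2\rho)$. In both cases let $u'$ tend to its limit.

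For the reverse inequalities, let $W$ have capacity $R$ below the stated value, and let $q$ attain (1). The variational formula for relative entropy gives, for every $C$ and $s$,
$$\mathrm E_qe^s-1\ge\ln\mathrm E_qe^s\ge\mathrm E_{W_C}s-R.$$
So (4) applies to every set $U$ of labels and yields
$$\rho\,W_C(U)\ge\frac{(q(U)-\beta)_+}{1-\beta/a}.\tag{11}$$
It suffices to find one distribution $f$ with $\langle f,C\rangle\le\rho\langle W_C,C\rangle$ for every input $C$, since this rules out (2).

For (a), take $a=1/k$ and $f_y\propto(q_y-\beta)_+$. The normalizer is at least $1-k\beta$, so (11) gives $f_y\le\rho W_C(y)$ for all $y$.

For (b), take $a=1/2$ and $v_y=\min\{1,(q_y-\beta)_+/(1-2\beta)\}$. If at most one $v_y$ is positive, then $\sum_yv_y\le1$. Otherwise $\sum_y(q_y-\beta)_+\le1-2\beta$, and the same holds. Choose a distribution $f$ with $f_y\ge v_y$ for all $y$. Then
$$1-f_y\le\frac{(1-q_y-\beta)_+}{1-2\beta}\le\rho\,W_C(Y\setminus\{y\}),$$
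which is the required inequality for $C=c(\mathbf 1-e_y)$. **Q.E.D.**

| Costs | $\rho=1.1$ | $\rho=2$ | $\rho\to\infty$ |
|---|---|---|---|
| Importance weighted, any $k$ | 168 | 5.3 | 1 |
| Arbitrary, $k=5$ | 655 | 18.9 | 3.1 |
| Arbitrary, $k=26$ | 4070 | 114 | 17.7 |

**Table 1: The threshold number of examples per call, divided by $\log_2|\mathcal H|$ (rounded).**

For $\rho=1+\delta$ and $\delta\to0$, the two thresholds are asymptotic to
$$\frac{2(k-1)\ln|\mathcal H|}{\delta^2}\qquad\text{and}\qquad\frac{2\ln|\mathcal H|}{\delta^2}.$$
In this limit, general costs require exactly $k-1$ times as much data per call as a single importance weight does.

Theorems 2 and 5 also show that, for arbitrary costs, unweighted binary examples reach the same threshold as unrestricted calls. For $\delta\le1$ and $R=R^*/2$, SE makes $O(k^2\delta^{-2}\ln(k/\epsilon))$ calls of size $O(k\delta^{-2}\ln|\mathcal H|)$.

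## 5. DISCUSSION

Abe, Zadrozny and Langford introduced iteration as a way to search for an optimal weighting. Equation (6) supplies a weighting that is optimal for the size of a call. For large $\lambda$, the divergence $K_t(\lambda)$ is approximately the variance of the listed costs divided by $2\lambda^2$. Informally, then, IWT at a small rate samples an example in proportion to the standard deviation of its cost under the current ensemble. GBSE samples by a different measure of spread, the absolute deviations from the ensemble's mean cost. We make no optimality claim for GBSE itself.

Both of our methods are also light in total storage. The weights can be recomputed from the stored hypotheses, and a round can be carried out in one pass with $m$ weighted reservoirs. Only $m$ examples and $T$ hypotheses need to be kept. On $N$ examples whose smallest nonzero cost is $c_{\min}$, a positive $\mathrm{OPT}$ is at least $c_{\min}/N$. The additive term can then be made a small fraction of $\mathrm{OPT}$ with a number of passes logarithmic in $N/c_{\min}$.

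The learner enters the upper bounds only through Lemma 1. If it misses the best total score by at most $\alpha m$, the lemma holds with $R+\alpha$ in place of $R$. For an infinite class and a fixed training set, $|\mathcal H|$ may be replaced by the number of distinct restrictions to that set.

The threshold is a worst-case statement over classes accessed as black boxes, and a particular class may need less data. We have not optimized the dependence of the number of rounds on $k$ and $R^*-R$. The exact threshold for classes measured by a combinatorial dimension, rather than by cardinality, remains open.

## 6. REFERENCES

[1] N. Abe, B. Zadrozny, and J. Langford. An iterative method for multi-class cost-sensitive learning. In *Proceedings of KDD*, 2004.

[2] A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155, 2012.

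[3] S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In *Proceedings of COLT*, 2001.

[4] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *Proceedings of COLT*, 2025.

[5] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[7] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

[8] V. Feldman. Distribution-specific agnostic boosting. In *Proceedings of Innovations in Computer Science*, 2010.

[9] W. Fithian and T. Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42(5), 2014.

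[10] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[11] D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research*, 4, 2003.

[12] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

[13] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

[14] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *Proceedings of ALT*, 2024.

[15] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proceedings of SODA*, 2010.

[16] J. Peters, K. Mülling, and Y. Altun. Relative entropy policy search. In *Proceedings of AAAI*, 2010.

[17] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

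[18] B. Zadrozny, J. Langford, and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. In *Proceedings of ICDM*, 2003.

[19] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52(4), 2006.
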